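# Learned Regularization beyond the Spectral Model: When a Perfect Denoiser Fails to Regularize

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectral model of Burger and Kabri, plug-and-play reconstruction with a denoiser trained on white noise is as accurate as supervised learning and converges for every forward operator. We determine what remains of this when the architecture is unrestricted, so that training returns the exact nonlinear conditional mean. For a family of methods containing supervised learning, post-processing, proximal plug-and-play and half-quadratic splitting, we compute the worst-case error over strongly log-concave data distributions up to absolute constants.

The formula contains a term that is absent for Gaussian data. If the data variances are bounded by $n^{-p}$ and the squared singular values are $n^{-q}$, the proximal approach converges for all distributions in the class if and only if $q<p(p-1)$, and it never attains the supervised rate. Above the threshold, its error can tend to infinity even for exact measurements. Moreover, no choice of the denoiser's training noise within this family works for all forward operators. An explicit operator-dependent noise level restores convergence and the optimal rate.

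## 1 Introduction

Data-driven methods for inverse problems differ in how much of the problem they need to know during training. Supervised methods are trained on pairs of images and measurements and are tied to one forward operator. Plug-and-play methods [18, 15] and regularization by denoising [17] require only a denoiser, which is later inserted into an iterative scheme. Their appeal rests on the hope that one good denoiser can serve many inverse problems at little loss of accuracy.

The convergence of the iterations is rather well understood. The denoiser with minimal mean squared error is a proximal map [11], which leads to convergence results for fixed [20] and annealed [13] noise levels. It is a different question whether the limit of the iteration approaches the ground truth as the noise vanishes. Positive answers are known for contractive denoisers under admissibility conditions [9] and for spectrally filtered linear denoisers [12]. Recovery guarantees that emphasize the role of the forward model are given in [19]. To our knowledge, the question has remained open for the object that training is designed to approximate, namely the exact nonlinear denoiser of a distribution on an infinite-dimensional space.

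Burger and Kabri [5] proposed to regard the training noise as the regularization parameter. Building on [14], they compared learning paradigms for an architecture that is linear and diagonal in the singular system of the forward operator. There, the proximal plug-and-play method coincides with supervised learning, and white training noise of the same level as the measurement noise gives convergence for every operator. They expected their insights to extend to more complex architectures. Convergence rates for their model were derived in [6]. Non-diagonal linear methods are treated in [1, 2], where [2] exhibits a performance gap caused by non-white measurement noise.

In this paper, we remove the restriction on the architecture. We consider all data distributions that are more log-concave than a given Gaussian, and we assume that the denoiser is learned perfectly from the correct distribution. This is a favorable setting: the plug-and-play iteration is a contraction, and its limit depends continuously on the measurements. Our main result determines the worst-case error up to absolute constants. Besides the analogues of the spectral bias and variance, it contains the product

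$$
(\text{largest variance left in a single mode})\times(\text{number of modes resolved by the denoiser}).
$$

In an ill-posed problem, the denoiser may resolve far more modes than the measurement does, and this product may diverge. We obtain a sharp threshold for the convergence of the proximal approach and its exact rate below the threshold. We also show that the training noise cannot be chosen independently of the operator, and we identify the noise level that is needed for the optimal rate. For globally optimal fixed points, the thresholds and rates extend to multimodal sub-Gaussian distributions.

The proofs read the fixed point equation as a mean shift equation [10] for the posterior. The upper bound refines the known estimate for the distance between the mean and the mode of a strongly log-concave distribution (cf. [8]). The lower bound uses a log-concave variant of Neal's funnel [16].

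The paper is structured as follows. Section 2 introduces the reconstruction operators and proves their continuity. Section 3 contains the error formula, which we apply to the individual paradigms in Section 4. The results are compared in Section 5.

## 2 Data-Driven Regularization with Exact Denoisers

We first specify the data and noise models and then the reconstruction operators. Operations on sequences are understood entrywise, and sequences are identified with diagonal matrices. For weights $c_n\ge0$ we write $|a|_c^2=\sum_n c_na_n^2$, and $|a|$ is the norm of $\ell^2$.

### 2.1 Data and noise

Let $A:X\to Y$ be a compact injective operator between infinite-dimensional Hilbert spaces, with $\|A\|\le1$ and singular system $\{\sigma_n;u_n,v_n\}_{n\in\mathbb N}$. We identify $x\in X$ with its coefficients $x_n=\langle x,u_n\rangle$ and observe

$$
y_n=\sigma_nx_n+\epsilon_n .
$$

The ground truth has distribution $\pi$. The noise is a centered random sequence with distribution $\nu$, independent of $x$. As in [5], we set $\Delta_n(\nu)=\mathbb E\epsilon_n^2$ and call $\boldsymbol\delta(\nu)=\sup_n\Delta_n(\nu)^{1/2}$ the noise level.

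For positive weights $c$, a distribution on $\mathbb R^N$ is called *$c$-log-concave* if it has a density $\exp(-\frac12|\cdot|_c^2-V)$ with convex $V:\mathbb R^N\to\mathbb R\cup\{\infty\}$.

**Definition 1.** Fix a summable sequence $\Pi_n>0$ and put $\xi=x/\sqrt\Pi$. The class $\mathcal P$ consists of all centered distributions on $X$ for which $(\xi_1,\dots,\xi_N)$ is $1$-log-concave for every $N$. The class $\mathcal S$ consists of all distributions on $X$ with $\mathbb E e^{\langle\theta,\xi\rangle}\le e^{|\theta|^2/2}$ for all finitely supported $\theta$.

The class $\mathcal P$ contains the Gaussian with independent coefficients of variance $\Pi_n$. After centering, it also contains its reweightings by convex penalties and its restrictions to convex sets of positive measure. In particular, the coefficients need not be independent. The class $\mathcal S$ also contains multimodal and discrete distributions.

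We use two classical facts about a $c$-log-concave distribution $\rho$. The Brascamp–Lieb inequality [4] gives

$$
\operatorname{Cov}(\rho)\le 1/c. \tag{1}
$$

Applied to exponential tilts, it shows that the centered Laplace transform of $\rho$ is at most $\exp(\frac12|\theta|_{1/c}^2)$. Hence $\mathcal P\subset\mathcal S$. The variational formula for the relative entropy and the logarithmic Sobolev inequality (see [3]) then give

$$
|\operatorname{mean}(\rho')-\operatorname{mean}(\rho)|_c^2\le2\operatorname{KL}(\rho'|\rho)\le\int\Big|\nabla\log\frac{d\rho'}{d\rho}\Big|_{1/c}^2d\rho' . \tag{2}
$$

The first inequality uses only the bound on the Laplace transform. If $f$ is a convex quadratic function, then $\rho_f\propto e^{-f}\rho$ is again $c$-log-concave. Taking $\rho_f$ as the reference measure in (2), we obtain

$$
|\operatorname{mean}(\rho_f)-\operatorname{mean}(\rho)|_c^2\le\int|\nabla f|_{1/c}^2\,d\rho . \tag{3}
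$$

### 2.2 Reconstruction operators

During training, independent Gaussian noise of variance $\tau_n^2>0$ is added to each $x_n$. We assume $\sum_n\Pi_n/\tau_n^2<\infty$, which always holds for white training noise $\tau_n=\tau$. The minimizer of the mean squared error among all measurable maps is the conditional mean

$$
D(\zeta)=\frac{\int x\exp\big(\sum_n(\zeta_nx_n-\frac12x_n^2)/\tau_n^2\big)\,d\pi(x)}{\int\exp\big(\sum_n(\zeta_nx_n-\frac12x_n^2)/\tau_n^2\big)\,d\pi(x)} .
$$

For white training noise, $D$ does not depend on $A$, not even through the singular vectors. Given a filter $\vartheta_n\in[0,1]$, we define the reconstruction $R(y)=\hat x$ by

$$
\hat x=D\big((1-\vartheta)\hat x+\vartheta\,y/\sigma\big). \tag{4}
$$

This includes the following approaches.

- **Supervised learning.** For $\vartheta_n=1$ and $\tau_n=\delta/\sigma_n$, we obtain the optimal reconstruction operator for white measurement noise of level $\delta$.
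- **Post-processing.** For $\vartheta_n=1$ and $\tau_n=\tau$, we have $R=D\circ A^\dagger$.
- **Proximal map approach.** For $\vartheta_n=\sigma_n^2$ and $\tau_n=\tau$, equation (4) reads $\hat x=D(\hat x-A^*(A\hat x-y))$.
- **Half-quadratic splitting** (cf. [21]). For $\vartheta_n=\tau^2\sigma_n^2/(\tau^2\sigma_n^2+\delta^2)$ and $\tau_n=\tau$, the argument of $D$ is the Tikhonov reconstruction centered at $\hat x$ with parameter $\delta^2/\tau^2$.

We write $\operatorname{err}(\pi,\nu)=\mathbb E\|R(y)-x\|^2$, where the denoiser is trained on the same $\pi$ from which $x$ is drawn. The error is infinite by convention if $R(y)$ is undefined with positive probability. Following [5], a choice of parameters depending on $\delta$ is *convergent over $\pi$* if

$$
\sup_{\boldsymbol\delta(\nu)\le\delta}\operatorname{err}(\pi,\nu)\longrightarrow0\qquad\text{as }\delta\to0.
$$

It is convenient to use the normalized quantities

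$$
m=\frac{\hat x}{\sqrt\Pi},\qquad z=\frac{y}{\sigma\sqrt\Pi},\qquad b=\frac{\Pi}{\tau^2},\qquad w=\vartheta b,\qquad h=wz. \tag{5}
$$

Thus $0\le w\le b\in\ell^1$. We also denote the law of $\xi$ by $\pi$ and set

$$
\pi_{\theta,b}(d\xi)\propto\exp\big(\langle\theta,\xi\rangle-\tfrac12|\xi|_b^2\big)\,\pi(d\xi),\qquad M_b(\theta)=\operatorname{mean}(\pi_{\theta,b}).
$$

For $\pi\in\mathcal S$, the sequence $\xi$ is centered with covariance at most the identity. Hence $\langle\theta,\xi\rangle$ converges in $L^2(\pi)$ for every $\theta\in\ell^2$. Equation (4) becomes

$$
m=M_b\big(h+(b-w)m\big). \tag{6}
$$

In finite dimensions, this says that $m$ is the mean of the distribution proportional to

$$
\exp\big(-\tfrac12|\xi-z|_w^2-\tfrac12|\xi-m|_{b-w}^2\big)\,\pi(d\xi). \tag{7}
$$

In particular, the equation commutes with simultaneous translations of $\pi$ and $z$.

If $\xi$ is a centered Gaussian with precision matrix $P$, then $M_b(\theta)=(P+b)^{-1}\theta$ and

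$$
m=(P+w)^{-1}h. \tag{8}
$$

For $P=\operatorname{Id}$ we recover the spectral reconstruction $\hat x_n=g_ny_n$ of [5]. Here and below,

$$
g_n=\frac{w_n}{\sigma_n(1+w_n)},\qquad\Gamma_n=\frac{\Pi_n}{1+w_n},\qquad\Gamma^*=\max_n\Gamma_n .
$$

Note that $b$ has cancelled in (8). This cancellation is the reason why different paradigms coincide in the spectral model.

**Remark 1.** Our examples are built from disjoint finite blocks of indices. On each block we choose a centered $1$-log-concave random vector and multiply its entries by $\sqrt{s_n}$, with *scales* $0<s_n\le\Pi_n$. Different blocks are independent, and all remaining coefficients are independent Gaussians of variance $\Pi_n$. Since marginals of $1$-log-concave distributions are $1$-log-concave [4], the resulting distribution belongs to $\mathcal P$. Equation (6) decouples into the blocks, and on each block we may use $s_n$ in place of $\Pi_n$ in (5).

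### 2.3 Continuity

A superscript $N$ indicates that all entries with index larger than $N$ are set to zero.

**Lemma 1.** *Let $\pi\in\mathcal S$, $0\le b\in\ell^1$ and $\theta,\theta'\in\ell^2$. Then $M_b(\theta)\in\ell^2$, and $M_{b^N}(\theta^N)\to M_b(\theta)$ in $\ell^2$. If $\pi\in\mathcal P$, then*

$$
|M_b(\theta)-M_b(\theta')|_{1+b}^2\le\langle\theta-\theta',M_b(\theta)-M_b(\theta')\rangle . \tag{9}
$$

*Proof.* The functions $\exp(\langle\theta^N,\xi\rangle-\frac12|\xi|_{b^N}^2)$ converge in probability to a positive limit and are bounded in $L^4(\pi)$. Hence the normalized densities converge in $L^2(\pi)$. The covariance bound implies $|\int\xi f\,d\pi|\le\|f\|_{L^2(\pi)}$, which proves the first two claims.

It now suffices to prove (9) in finite dimensions. The Jacobian of $M_b$ at $\theta$ is $\operatorname{Cov}(\pi_{\theta,b})$. By (1), we have $M_b(\theta)-M_b(\theta')=H(\theta-\theta')$ for a symmetric matrix $0\le H\le(1+b)^{-1}$. Then $H(1+b)H\le H$, which is (9). ∎

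Let $\omega$ be a standard normal sequence independent of $\xi$. By Bayes' formula for the truncations and martingale convergence, $\pi_{\theta,b}$ is the conditional law of $\xi$ given $\theta=b\xi+\sqrt b\,\omega$. This also justifies the formula for $D$.

**Lemma 2 (Continuity).** *Let $\pi\in\mathcal P$. For every $h\in\ell^2$, equation (6) has a unique solution $m(h)\in\ell^2$, and the fixed point iteration converges to it linearly. It is the limit of the solutions for $(h^N,b^N,w^N)$ and satisfies*

$$
|m(h)-m(h')|_{1+w}\le|h-h'|_{1/(1+w)} . \tag{10}
$$

*Consequently,*

$$
\|R(y)-R(y')\|^2\le\Gamma^*\sum_n\frac{g_n^2}{\Gamma_n}(y_n-y_n')^2 .
$$

*Proof.* By (9), $|M_b(\theta)-M_b(\theta')|_{1+b}\le|\theta-\theta'|_{1/(1+b)}$. The right-hand side of (6) is therefore a contraction for $|\cdot|_{1+b}$, with constant at most $\max_nb_n/(1+b_n)<1$. The same bound holds for the truncated maps in their respective, uniformly equivalent, norms. They converge pointwise by Lemma 1, so their fixed points converge.

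For $a=m(h)-m(h')$, inequality (9) gives $|a|_{1+b}^2\le\langle h-h',a\rangle+|a|_{b-w}^2$, which implies (10). The last claim follows from $|a|_\Pi^2\le\Gamma^*|a|_{1+w}^2$. ∎

Since $g_n^2/\Gamma_n\le\vartheta_n/(\sigma_n^2\tau_n^2)$, the supervised, proximal and half-quadratic approaches give Lipschitz continuous operators $R:Y\to X$. For post-processing this holds if $\Pi_n/\sigma_n^2$ is bounded.

Lemmas 1 and 2 also reduce the upper bounds below to finite dimensions. For parameters truncated at $N$, the first $N'\ge N$ entries of the solution depend only on the marginal of $\pi$ on $\mathbb R^{N'}$. We let first $N'$ and then $N$ tend to infinity and use Fatou's lemma. In finite dimensions, (9) and Lemma 2 do not require $\pi$ to be centered.

## 3 The Reconstruction Error

Given bounds $\Delta_n\ge0$ for the noise variances, we define

$$
\mathcal N=\sum_n\frac{g_n^2\Delta_n}{\Gamma_n},\qquad
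\mathcal D=\sum_n\Big(\frac{\Pi_n}{\Pi_n+\tau_n^2}\Big)^2,\qquad
\mathcal E=\sum_n\Gamma_n+\Gamma^*\mathcal N+\Gamma^*\mathcal D. \tag{11}
$$

The quantity $\mathcal D=\sum_n(b_n/(1+b_n))^2$ is an effective count of the modes that exceed the training noise. We will show that $\mathcal E$ is the worst-case error up to absolute constants.

### 3.1 Comparison with the posterior mean

The vector $M_w(h)$ is the posterior mean for Gaussian noise of precision $w$. Its distance from $m(h)$ can be bounded uniformly in the measurement.

**Lemma 3.** *For $\pi\in\mathcal P$ and every $h\in\ell^2$,*

$$
|m(h)-M_w(h)|_{1+w}^2\le24\sum_n\Big(\frac{b_n-w_n}{1+b_n}\Big)^2\le24\,\mathcal D .
$$

*Proof.* We work in finite dimensions. Center $\pi_{h,w}$ and multiply the coordinates by $\sqrt{1+w}$. This gives a centered $1$-log-concave distribution $\rho$. Within this proof, $M$ refers to $\rho$ and $m$ is the transformed solution. By (7),

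$$
m=M_\kappa(\kappa m),\qquad\kappa=\frac{b-w}{1+w}.
$$

We have to show that $|m|^2\le24S$, where $S=\sum_n(\kappa_n/(1+\kappa_n))^2$.

We start with a weaker estimate. Let $\xi\sim\rho$, $\theta=\kappa\xi+\sqrt\kappa\,\omega$ and $U=M_\kappa(\theta)=\mathbb E[\xi|\theta]$. By (9),

$$
|U-m|^2\le\langle\theta-\kappa U,U-m\rangle=\langle\kappa(\xi-U),U-m\rangle+\langle\sqrt\kappa\,\omega,U-m\rangle .
$$

The first term on the right has expectation zero. We integrate the second by parts in $\omega$ and use (1). With Jensen's inequality, this gives

$$
|m-\operatorname{mean}(\rho)|^2\le\mathbb E|U-m|^2\le\sum_n\frac{\kappa_n}{1+\kappa_n}. \tag{12}
$$

By translation, (12) holds for every $1$-log-concave distribution.

Now write $\kappa=\kappa'+\kappa''$, where $\kappa'$ contains the entries that are at least one and $\kappa''$ the others. Split $S=S'+S''$ accordingly. Let $\rho'\propto\exp(-\frac12|\cdot|_{\kappa''}^2)\rho$, and let $m'$ be the fixed point for the pair $(\rho',\kappa')$, so that $m'=M_\kappa(\kappa'm')$. By (3), (1) and (12),

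$$
|\operatorname{mean}(\rho')|^2\le\sum_n(\kappa_n'')^2\le4S'',\qquad|m'-\operatorname{mean}(\rho')|^2\le2S' .
$$

Hence $|m'|^2\le6S$. Finally, (9) with the arguments $\kappa m$ and $\kappa'm'$ yields

$$
|m-m'|^2\le\langle\kappa''m',m-m'\rangle\le|m'|\,|m-m'| .
$$

Thus $|m|\le2|m'|$, which proves the claim. ∎

Next, we evaluate the posterior mean at exact measurements, although it was trained on noisy ones.

**Lemma 4.** *For $\pi\in\mathcal P$ and $\xi\sim\pi$,*

$$
\big(\mathbb E|M_w(w\xi)-\xi|_\Pi^2\big)^{1/2}\le\Big(2\sum_n\Gamma_n\Big)^{1/2}+(18\,\Gamma^*\mathcal D)^{1/2}.
$$

*Proof.* Again we work in finite dimensions. Split $w=w'+w''$ into the entries that are at least one and the others. Let $S'$ and $S''$ be the corresponding sums of $(w_n/(1+w_n))^2$. Then $S'+S''\le\mathcal D$ and $1+w\le2(1+w')$.

For $\theta=w'\xi+\sqrt{w'}\omega$, we have $M_{w'}(\theta)=\mathbb E[\xi|\theta]$. Therefore (1) gives

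$$
\mathbb E|M_{w'}(\theta)-\xi|_\Pi^2\le2\sum_n\Gamma_n .
$$

We apply (3) to $\pi_{\theta,w'}$ with $f=\frac12|\cdot-\xi|_{w''}^2$. Given $\theta$, the variable $\xi$ itself has law $\pi_{\theta,w'}$, whose coordinate variances are at most one. It follows that

$$
\mathbb E|M_w(\theta+w''\xi)-M_{w'}(\theta)|_{1+w}^2\le4\sum_n(w_n'')^2\le16S'' .
$$

Since $\theta+w''\xi=w\xi+\sqrt{w'}\omega$, inequality (9) also gives

$$
\mathbb E|M_w(\theta+w''\xi)-M_w(w\xi)|_{1+w}^2\le\sum_n\frac{w_n'}{1+w_n}\le2S' .
$$

We conclude by the triangle inequality, using $|\cdot|_\Pi^2\le\Gamma^*|\cdot|_{1+w}^2$ and $4\sqrt{S''}+\sqrt{2S'}\le\sqrt{18\mathcal D}$. ∎

### 3.2 A distribution with large bias

In the following example, one coefficient controls the variances of many others. The input of the denoiser at a fixed point has less energy in those modes than its training inputs had. The denoiser attributes this deficit to the controlling coefficient.

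**Lemma 5.** *There are absolute constants $c_0,d_0>0$ with the following property. For every $\beta\in(0,1]^K$ with $d=\sum_n\beta_n^2\ge d_0$, there is a centered $1$-log-concave random vector $\xi=(\xi_0,\dots,\xi_K)$ such that the following holds. Let $0\le w\le b$ with*

$$
\beta_n/100\le b_n\le\beta_n/50\qquad(1\le n\le K).
$$

*Let $z=\xi-\eta e_0$, where $e_0$ is the unit vector of index zero. Assume either $\eta=0$ and $w_0\le1$, or $\eta\ge\sqrt d$. Then $m=m(wz)$ satisfies*

$$
\mathbb E(m_0-\xi_0)^2\ge c_0d .
$$

*If $w_0\le1$, then also $m(0)_0^2\ge c_0d$.*

*Proof.* By (7), we may construct an uncentered distribution and translate it afterwards. Put $c_n=\beta_n/\sqrt d$ and $T=\sqrt d/2$. For $t\in[-T,0]$, let

$$
a_n(t)=1+\frac1{1+c_nt}.
$$

Since $\frac12\le1+c_nt\le1$, we have

$$
2\le a_n\le3,\qquad c_n\le-a_n'\le4c_n,\qquad0\le(\log a_n)''\le4c_n^2 .
$$

With $\ell=\frac14\sum_nc_n$, let $\pi$ have density proportional to

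$$
\exp\Big(-\frac{t^2}2-\ell t-\frac12\sum_{n=1}^Ka_n(t)\zeta_n^2\Big),\qquad(t,\zeta)\in[-T,0]\times\mathbb R^K .
$$

This distribution is $1$-log-concave because $\zeta_n^2/(1+c_nt)$ is jointly convex. The marginal density of $t$ is proportional to $e^{-\varphi}$, where

$$
\varphi(t)=\frac{t^2}2+\ell t+\frac12\sum_n\log a_n(t).
$$

We have $\varphi'(0)=0$ and $1\le\varphi''\le3$, so $3t\le\varphi'(t)\le t$. For $\xi\sim\pi$, integration by parts gives $\mathbb E\xi_0^2\le\mathbb E[\xi_0\varphi'(\xi_0)]\le1$. Also, $\mathbb E\xi_n^2\le\frac12$ for $n\ge1$.

Fix $\xi$ and let $\theta=wz+(b-w)m$, so that $m$ is the mean of $\pi_{\theta,b}$. Under this distribution and given $t$, the variable $\zeta_n$ is Gaussian with mean $\theta_n/(a_n(t)+b_n)$. Hence $|m_n|\le|\theta_n|/2$, and the definition of $\theta$ yields

$$
|\theta_n|\le2b_n|\xi_n|\qquad(n\ge1).
$$

Let $f=e^{-\psi}$ be the marginal density of $t$ under $\pi_{\theta,b}$. Integrating out $\zeta$, we find

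$$
\begin{aligned}
\psi'(t)&=\varphi'(t)+b_0t-\theta_0+\frac12\sum_{n=1}^K|a_n'(t)|\Big(\frac{b_n}{a_n(t)(a_n(t)+b_n)}-\frac{\theta_n^2}{(a_n(t)+b_n)^2}\Big)\\
&\ge3t+b_0t-\theta_0+Q,
\end{aligned}
$$

where

$$
Q=\sum_{n=1}^Kc_n\Big(\frac{b_n}{24}-2b_n^2\xi_n^2\Big).
$$

We integrate this inequality against $f$. Since $b_0m_0-\theta_0=w_0(m_0-z_0)$, we obtain

$$
f(-T)\ge f(-T)-f(0)\ge3m_0+w_0(m_0-z_0)+Q\ge4m_0+Q .
$$

For the last step, note that $m_0\le0$. In the first case of the lemma we have $z_0\le0$ and $w_0\le1$. In the second case, $z_0\le-T\le m_0$.

The density $f$ is log-concave, and hence so is its survival function. The latter is therefore at most $e^{-f(-T)u}$ at the point $-T+u$. Integration over $u$ gives $f(-T)\le1/(m_0+T)$. If $m_0\ge-T/2$, we conclude that

$$
4m_0\le\frac2T-Q .
$$

The same inequality holds if $m_0<-T/2$, because $Q\le\sqrt d=2T$. Finally,

$$
\mathbb EQ\ge\Big(\frac1{24}-\frac1{50}\Big)\sum_nc_nb_n\ge\frac{\sqrt d}{5000}.
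$$

Thus $\mathbb E(\xi_0-m_0)\ge\sqrt d/20000-2$ for $d\ge1$. This proves the first claim for sufficiently large $d_0$.

The same calculation applies if $\xi$ is replaced by its mean $(\mathbb E\xi_0,0,\dots,0)$ and $\eta=0$. After centering, this is the input $z=0$, which proves the second claim. ∎

### 3.3 Sharp error bound

**Theorem 1 (Reconstruction error).** *There is an absolute constant $c>0$ such that, for all choices of $A$, $\Pi$, $\tau$, $\vartheta$ and $\Delta$,*

$$
c\,\mathcal E\le\sup\big\{\operatorname{err}(\pi,\nu)\ \big|\ \pi\in\mathcal P,\ \Delta_n(\nu)\le\Delta_n\text{ for all }n\big\}\le90\,\mathcal E .
$$

*Proof.* For the upper bound we may assume $\mathcal N<\infty$. Since $\mathbb E|h-w\xi|_{1/(1+w)}^2\le\mathcal N$, we have $h\in\ell^2$ almost surely. We decompose

$$
m(h)-\xi=\big(m(h)-m(w\xi)\big)+\big(m(w\xi)-M_w(w\xi)\big)+\big(M_w(w\xi)-\xi\big).
$$

Lemmas 2, 3 and 4 give

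$$
\operatorname{err}(\pi,\nu)^{1/2}\le(\Gamma^*\mathcal N)^{1/2}+(\sqrt{24}+\sqrt{18})(\Gamma^*\mathcal D)^{1/2}+\Big(2\sum_n\Gamma_n\Big)^{1/2}.
$$

The upper bound follows from the Cauchy–Schwarz inequality.

For the lower bound, we treat the three terms of $\mathcal E$ separately. Let $n_*$ be an index with $\Gamma_{n_*}=\Gamma^*$.

*First term.* Take exact measurements and Gaussian $\xi$ with precision $P=1+w$. By (8), we have $m_n=w_n\xi_n/(1+2w_n)$. The error is at least $\frac14\sum_n\Gamma_n$.

*Second term.* Fix $N\ge n_*$ and let $a_n=g_n\sqrt{\Delta_n/\Gamma_n}$ for $n\le N$. We may assume $a\ne0$. Let $u$ be the unit vector in the direction $e_{n_*}+a/|a|$, and put $H=\frac12(\operatorname{Id}+uu^\top)$. Then $0<H\le\operatorname{Id}$ and $(Ha)_{n_*}\ge|a|/4$.

On the first $N$ coordinates, choose Gaussian $\xi$ with precision

$$
P=(1+w)^{1/2}H^{-1}(1+w)^{1/2}-w\ge\operatorname{Id}.
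$$

Let $\epsilon_n=\pm\sqrt{\Delta_n}$ for $n\le N$, with one common symmetric random sign, and let $\epsilon_n=0$ otherwise. By (8), the noise contributes $\pm\sqrt{\Gamma^*}(Ha)_{n_*}$ to $\hat x_{n_*}$. The error is therefore at least $\Gamma^*|a|^2/16$, and $|a|^2\to\mathcal N$ as $N\to\infty$.

*Third term.* If $\mathcal D\le2d_0+2$, then $\Gamma^*\mathcal D$ is bounded by an absolute multiple of the first term. Otherwise, put $\beta_n=b_n/(1+b_n)$ and choose a finite set $I$ with $n_*\notin I$ and $\sum_{n\in I}\beta_n^2\ge\mathcal D/2$.

We place the distribution of Lemma 5 on $\{n_*\}\cup I$, with $n_*$ as the index zero and scales

$$
s_{n_*}=\Gamma^*,\qquad s_n=\frac{\Pi_n}{100(1+b_n)}\quad(n\in I).
$$

In the normalization of Remark 1, the parameter $b_n$ becomes $\beta_n/100$ on $I$, and $w_{n_*}$ becomes $w_{n_*}/(1+w_{n_*})\le1$. For exact measurements, Lemma 5 gives an error of at least $c_0\Gamma^*\mathcal D/2$. ∎

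### 3.4 Multimodal data

For $\pi\in\mathcal S$, equation (6) may have several solutions. We select those that maximize

$$
L(m)=\log\int\exp\big(\langle h,\xi\rangle-\tfrac12|\xi|_w^2-\tfrac12|\xi-m|_{b-w}^2\big)\,d\pi(\xi).
$$

These are the fixed points of least energy when $D$ is viewed as a proximal map.

**Theorem 2.** *Let $\pi\in\mathcal S$. For every $h\in\ell^2$, some solution of (6) maximizes $L$. If $\Delta_n(\nu)\le\Delta_n$ for all $n$, then every measurable choice of such solutions satisfies*

$$
\operatorname{err}(\pi,\nu)\le6\Big(\sum_n\Gamma_n+\Gamma^*\mathcal N+\Gamma^*\sum_n\log(1+b_n)\Big).
$$

*Proof.* Put $k=b-w$. Since $\sqrt k\,\xi\in\ell^2$ almost surely, the function

$$
\zeta\mapsto\int\exp\big(-\tfrac12|\sqrt k\,\xi-\zeta|^2\big)\,d\pi_{h,w}(\xi)
$$

is positive on $\ell^2$ and vanishes at infinity. By Fatou's lemma it is weakly sequentially upper semicontinuous, so it has a maximizer. The first-order condition reads $\zeta=\sqrt k\,M_b(h+\sqrt k\,\zeta)$. Hence $m=M_b(h+\sqrt k\,\zeta)$ solves (6) and maximizes $L$.

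Let $m$ be any such solution and $\rho=\pi_{h+km,b}$. Then $\rho$ has mean $m$, and

$$
L(m)=\int\big(\langle h,\xi\rangle-\tfrac12|\xi|_w^2-\tfrac12|\xi-m|_k^2\big)\,d\rho-\operatorname{KL}(\rho|\pi).
$$

Jensen's inequality and the first inequality in (2) give $L(m)\le\langle h,m\rangle-\frac12|m|_{1+w}^2$. Equivalently,

$$
\Big|m-\frac h{1+w}\Big|_{1+w}^2\le|h|_{1/(1+w)}^2-2\max L . \tag{13}
$$

We may assume $\mathcal N<\infty$. To bound $\max L$ from below, let $\rho'$ be the conditional law of the ground truth $\xi$ given $b\xi+\sqrt b\,\omega$, with $\omega$ independent of $(\xi,\epsilon)$. Denote its mean by $m'$ and its coordinate variances by $V_n$. By Jensen's inequality,

$$
\max L\ge L(m')\ge\langle h,m'\rangle-\tfrac12|m'|_w^2-\tfrac12\sum_nb_nV_n-\operatorname{KL}(\rho'|\pi).
$$

Since the noise is centered and independent,

$$
\mathbb E\langle h,m'\rangle=\mathbb E|m'|_w^2=\mathbb E|\xi|_w^2-\sum_nw_n\mathbb EV_n .
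$$

Comparison with linear estimation gives $\mathbb EV_n\le1/(1+b_n)$. The capacity bound for parallel Gaussian channels [7] gives $\mathbb E\operatorname{KL}(\rho'|\pi)\le\frac12\sum_n\log(1+b_n)$. Also, $\mathbb E|h|_{1/(1+w)}^2\le\mathbb E|\xi|_w^2+\mathcal N$. Inserting these bounds into (13), we obtain

$$
\mathbb E\Big|m-\frac h{1+w}\Big|_{1+w}^2\le\mathcal N+3\sum_n\log(1+b_n).
$$

The linear reconstruction $h/(1+w)$ has error at most $\sum_n\Gamma_n+\Gamma^*\mathcal N$. The triangle inequality completes the proof. ∎

## 4 Convergence of the Learning Paradigms

From now on, $\Delta_n=\delta^2$. Explicit rates are stated for

$$
\Pi_n=n^{-p},\qquad\sigma_n^2=n^{-q},\qquad p>1,\quad q>0. \tag{14}
$$

Constants hidden in $\asymp$ and $\lesssim$ may depend on $p$ and $q$. We repeatedly use that, for $K\ge1$ and $s>1$,

$$
\sum_n\min\{1,(K/n)^s\}\asymp\sum_n\log\big(1+(K/n)^s\big)\asymp K. \tag{15}
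$$

### 4.1 Supervised learning and post-processing

**Corollary 1.** *Assume (14) and $0<\delta\le1$. The worst-case error of supervised learning is of order $\delta^{2(p-1)/(p+q)}$, and no reconstruction method attains a better order. Post-processing attains this order if $q<p-1$ and $\tau=\delta^{p/(p+q)}$. If $q\ge p-1$, its worst-case error is infinite for every $\tau$.*

*Proof.* Put $N=\delta^{-2/(p+q)}$. For supervised learning, $b_n=w_n=(N/n)^{p+q}$. Hence $\Gamma^*\asymp N^{-p}$, $\sum_n\Gamma_n\asymp N^{1-p}$ and $\mathcal N\asymp\mathcal D\asymp N$. Theorem 1 gives the rate. It is optimal because $\sum_n\Gamma_n$ is the Bayes risk for Gaussian white noise and independent Gaussian coefficients of variance $\Pi_n$.

For post-processing,

$$
\mathcal N=\frac{\delta^2}{\tau^2}\sum_n\frac{n^qb_n}{1+b_n},
$$

which is finite if and only if $q<p-1$. In that case, the stated choice of $\tau$ gives $b_n=(N/n)^p$ and $\mathcal E\asymp N^{1-p}$. ∎

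Thus, on $\mathcal P$ and under (14), supervised training with white noise remains robust to all weaker noise models, as anticipated in [5].

### 4.2 Proximal map approach

For $\tau=\delta$, the proximal map approach has the same weights $w$ as supervised learning. By (8), the two agree for Gaussian data. They differ in $b$, and hence in $\mathcal D$. We now show that a single distribution realizes this difference at all noise levels.

**Theorem 3 (Convergence threshold).** *Assume (14) and consider the proximal map approach with $0<\tau\le1$. Put*

$$
N=\tau^{-2/(p+q)},\qquad r=p-1-\frac qp .
$$

*For every $\pi\in\mathcal P$ and every $\nu$ with $\boldsymbol\delta(\nu)\le\delta$,*

$$
\operatorname{err}(\pi,\nu)\lesssim N^{-r}+\delta^2N^{q+1}.
$$

*There is a distribution $\pi^*\in\mathcal P$ for which the reverse inequality holds for Gaussian white noise of every level $\delta\ge0$ and every $\tau\in(0,1]$. It also satisfies $\|R(0)\|^2\gtrsim N^{-r}$ for small $\tau$. In particular:*

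1. *If $q<p(p-1)$, the choice $\tau=\delta$ is convergent over every $\pi\in\mathcal P$. The best rate over $\pi^*$ for any choice of $\tau$ is $\delta^{2r/(r+q+1)}$, which is strictly slower than the supervised rate.*
2. *If $q\ge p(p-1)$, no choice of $\tau$ is convergent over $\pi^*$.*
3. *If $q>p(p-1)$, the error over $\pi^*$ tends to infinity as $\tau\to0$, even for exact measurements.*

*Proof.* Here $w_n=(N/n)^{p+q}$ and $b_n=n^{-p}/\tau^2$. Therefore

$$
\Gamma^*\asymp N^{-p},\qquad\sum_n\Gamma_n\asymp N^{1-p},\qquad\mathcal N\asymp\frac{\delta^2}{\tau^2}N,\qquad\mathcal D\asymp\tau^{-2/p}=N^{1+q/p}.
$$

The upper bound follows from Theorem 1.

To construct $\pi^*$, put

$$
I_j=\{n\equiv1\ (\mathrm{mod}\ 3)\mid2^{(j-1)/p}<n\le2^{j/p}\},
$$

and let $n_j$ be the smallest integer $n\equiv2\pmod3$ with $n\ge2^{(j+1)/(p+q)}$. Choose $j_0$ such that, for $j\ge j_0$, the $n_j$ are distinct and $|I_j|\ge d_0$.

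On each block $\{n_j\}\cup I_j$, $j\ge j_0$, we use Lemma 5 with all $\beta_n=1$ and with $n_j$ as the index zero. The scales are

$$
s_{n_j}=\Pi_{n_j},\qquad s_n=2^{-j}/100\le\Pi_n\quad(n\in I_j).
$$

By Remark 1, this defines $\pi^*\in\mathcal P$.

Suppose that $2^{-j-1}\le\tau^2\le2^{-j}$ with $j\ge j_0$. In the normalization of the $j$-th block, we have $w_{n_j}\le1$ and $1/100\le b_n\le1/50$ on $I_j$. By Lemma 5, both $\|R(0)\|^2$ and the error $E_0$ for exact measurements are at least

$$
c_0\Pi_{n_j}|I_j|\asymp N^{-p}\tau^{-2/p}=N^{-r}.
$$

The coefficients whose index is divisible by three are independent Gaussians. The index $3$ contributes at least $\Pi_3/(1+w_3)^2$ to the error. This proves $E_0\gtrsim N^{-r}$ for the remaining $\tau\le1$, and it bounds the error away from zero for $\tau>1$.

Let $E_\delta$ be the error for white noise of level $\delta$. The Gaussian coefficients give

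$$
E_\delta\ge\delta^2\sum_{3\mid n}g_n^2\gtrsim\delta^2N^{q+1}\asymp\Gamma^*\mathcal N .
$$

By Lemma 2, $E_0\le2E_\delta+2\Gamma^*\mathcal N\lesssim E_\delta$. Together, these inequalities prove the lower bound.

The three conclusions follow by considering the sign of $r$ and minimizing over $N$. For the comparison of rates, note that $2r/(r+q+1)$ is increasing in $r>0$ and equals the supervised exponent at $r=p-1$. ∎

Since $\pi^*$ is centered, $y=0$ is the exact measurement of the mean image. Above the threshold, its reconstructions have unbounded norm. Convergence for each fixed ground truth, the other notion studied in [5], therefore fails as well.

### 4.3 Training noise that is independent of the operator

One might try to avoid the divergence by coloring the training noise, letting it decay more slowly, or changing the splitting scheme. None of these measures succeeds if the training noise has to be fixed before the operator is known.

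**Theorem 4 (No universal training noise).** *Fix the singular vectors and any summable sequence $\Pi_n>0$. For every rule $\delta\mapsto(\tau_n(\delta))_{n\in\mathbb N}$, there are singular values $\sigma_n\downarrow0$ and a distribution $\pi^*\in\mathcal P$ such that no choice of filters $\vartheta(\delta)$ is convergent over $\pi^*$.*

*Proof.* Suppose first that $\tau_n(\delta)\not\to0$ for some $n$. For independent Gaussian coefficients of variance $\Pi_n$ and exact measurements, the error is at least $\Pi_n/(1+b_n)^2$. This does not tend to zero, whatever the operator and the filter.

Now suppose that $\tau_n(\delta)\to0$ for every $n$. Divide $\mathbb N$ into consecutive blocks $\{n_j,\dots,n_j+K_j\}$ with

$$
K_j\ge\max\{d_0,\ j/\Pi_{n_j}\}.
$$

Choose $\delta_j\downarrow0$ such that $\tau_n(\delta_j)^2\le\Pi_n$ on the $j$-th block. There we use Lemma 5 with all $\beta_n=1$, with $n_j$ as the index zero, and with scales $s_{n_j}=\Pi_{n_j}$ and $s_n=\tau_n(\delta_j)^2/100$ for $n\ne n_j$. This defines $\pi^*$. Finally, choose positive singular values decreasing to zero with $\sigma_1\le1$ and

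$$
\sigma_{n_j}\le\delta_j(\Pi_{n_j}K_j)^{-1/2}.
$$

The noise $\epsilon=\pm\delta_jv_{n_j}$ with a symmetric random sign has level $\delta_j$. If the sign is negative, Lemma 5 applies with $\eta\ge\sqrt{K_j}$, for every filter. The error is therefore at least $\frac12c_0\Pi_{n_j}K_j\ge\frac12c_0j$. ∎

In the spectral model, by contrast, the rule $\tau_n=\delta$ works for all singular values [5, Theorem 2 and Section 4.2].

### 4.4 Half-quadratic splitting

Formula (11) also suggests a remedy: the variance of the training noise should match the largest variance that the measurement leaves in a single mode. The noise can remain white, so the operator enters the training through just one number.

**Theorem 5 (A-priori choice of the noise level).** *For arbitrary $A$ and $\Pi$, let*

$$
\tau(\delta)^2=\max_n\min\{\Pi_n,\ \delta^2/\sigma_n^2\}.
$$

*Half-quadratic splitting with this noise level is convergent over every $\pi\in\mathcal P$, and*

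$$
\sup_{\pi\in\mathcal P,\ \boldsymbol\delta(\nu)\le\delta}\operatorname{err}(\pi,\nu)\le540\sum_n\min\{\Pi_n,\tau(\delta)^2\}.
$$

*With the selection of Theorem 2, it is also convergent over every $\pi\in\mathcal S$.*

*Under (14), it attains the optimal rate $\delta^{2(p-1)/(p+q)}$. Conversely, a method of the form (4) with white training noise can attain this rate uniformly on $\mathcal P$ only if $\tau\asymp\delta^{p/(p+q)}$.*

*Proof.* We have $w_n=\Pi_n/(\tau^2+\delta^2/\sigma_n^2)$. Hence

$$
\Gamma_n\le\min\{\Pi_n,\ \tau^2+\delta^2/\sigma_n^2\}\le\min\{\Pi_n,2\tau^2\}.
$$

Both $\mathcal N$ and $\mathcal D$ are at most $\sum_nb_n/(1+b_n)$. It follows that $\mathcal E\le6\sum_n\min\{\Pi_n,\tau^2\}$, and Theorem 1 gives the estimate.

Since $\Pi_n\to0$, we have $\tau(\delta)\to0$, so the bound tends to zero by dominated convergence. The same holds for the additional term $\tau^2\sum_n\log(1+\Pi_n/\tau^2)$ in Theorem 2. Under (14), put $N=\delta^{-2/(p+q)}$. Then $\tau^2\asymp N^{-p}$, and both bounds are of order $N^{1-p}$.

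For the converse, suppose that $\mathcal E\lesssim N^{1-p}$ as $\delta\to0$. The constants may now depend on the one in this assumption. From $\sum_n\Gamma_n\ge\frac12\sum_n\min\{\Pi_n,\tau^2\}$ we obtain $\tau^2\lesssim N^{-p}$.

Let $n'$ be the first index with $w_{n'}<1$. Then

$$
\frac{\delta^2}4\sum_{n<n'}n^q\le\Gamma^*\mathcal N\lesssim N^{1-p}=\delta^2N^{q+1}.
$$

Thus $n'\lesssim N$ and $\Gamma^*\ge\Pi_{n'}/2\gtrsim N^{-p}$. The third term of $\mathcal E$ now forces $\tau^{-2/p}\asymp\mathcal D\lesssim N$, that is, $\tau^2\gtrsim N^{-p}$. ∎

## 5 Comparison of the Approaches

Table 1 collects the results under (14). The column for the spectral model follows from its error $\sum_n\big(\Pi_n/(1+w_n)^2+\delta^2g_n^2\big)$. By Theorem 2 and (15), the last two columns are unchanged if $\mathcal P$ is replaced by $\mathcal S$ and fixed points are selected as in Section 3.4.

| Approach | Convergence, spectral model | Uniform convergence, exact denoiser | Best worst-case rate |
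|---|---|---|---|
| Supervised learning | always | always | $\delta^{2(p-1)/(p+q)}$ |
| Post-processing | $q<2p-1$ | $q<p-1$ | $\delta^{2(p-1)/(p+q)}$ |
| Proximal map | always | $q<p(p-1)$ | $\delta^{2r/(r+q+1)}$ |
| Half-quadratic splitting | always | always | $\delta^{2(p-1)/(p+q)}$ |

*Table 1. Conditions for convergence and rates of the mean squared error, with $r=p-1-q/p$.*

The proximal map approach behaves as if the data were less smooth: the exponent $p-1$ of the approximation error drops by $q/p$. For $q=1/2$, the exponent of the two-dimensional Radon transform, convergence for all distributions in $\mathcal P$ requires $p>(1+\sqrt3)/2\approx1.37$.

The error responsible for this loss is present for exact measurements and for a denoiser without training error. It is therefore not removed by more training data or a more expressive network. It is controlled by raising the training noise to the level $\delta^{p/(p+q)}$, which is much larger than $\delta$, and adapting the filter accordingly.

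## 6 Conclusion

We determined the worst-case error of a family of learned reconstruction methods with unrestricted architecture. The equivalence between supervised learning and proximal plug-and-play in the spectral model rests on a cancellation that holds for Gaussian data. For other data, the number of modes resolved by the denoiser enters the error. This can destroy convergence even though the iteration is contractive and the reconstruction operator is stable. White training noise still yields a convergent method, with optimal rates for polynomial spectra, provided that its level is adapted to the forward operator.

Our lower bounds concern worst-case distributions, and their constants have not been optimized. They do not predict the size of the effect for a particular image dataset. The analysis also assumes Gaussian training noise with independent coefficients and filters with values in $[0,1]$. Sharp bounds for larger step sizes and for adversarial regularizers remain outside its scope.
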